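# The Fixed Point Cannot Be Sidestepped: PPAD-Hardness of Predictive Blackwell Approachability with On-Path Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In predictive Blackwell approachability, a player uses forecasts to steer the average of vector payoffs toward a target set. We study forecasts of the opponent's action in finite, explicitly given games with conic targets. The error of a forecast is the error in the payoff of the mixed action actually played, and the opponent moves after seeing that action. If every error is at most $\epsilon$, trusting the forecasts gives distance $\epsilon$ from the target, and ignoring them gives $T^{-1/2}$ after $T$ rounds. The construction of Farina, Kroer, and Sandholm gives the *product* $\epsilon T^{-1/2}$, provided that a fixed point is computed in every round.

We show that, unless PPAD = FP, polynomial-time algorithms can guarantee essentially only the *minimum* of the two rates. For every $\alpha>0$ we construct one game of polynomial size in each large dimension $n+1$. For any $T\le 2^n$, against adversarially chosen forecasts of accuracy $\epsilon$, reaching distance below $(1-\alpha)\min\{\epsilon,\ T^{-1/2-\alpha}/\mathrm{poly}(n)\}$ requires solving a PPAD-hard problem. We also show that the product rate becomes attainable in polynomial time, up to an additive $1/T$, if errors are measured on pure actions or if the player can randomize privately.

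## 1 Introduction

Blackwell approachability (Blackwell 1956) is a general tool for designing online algorithms. It is also computationally cheap. In a finite game with a polyhedral target, each round needs one projection, which selects a halfspace, and one linear program, which forces the payoff into that halfspace.

Farina, Kroer, and Sandholm (2021) added predictions to this framework. Building on Abernethy, Bartlett, and Hazan (2011), they select the halfspace with a predictive regret minimizer that is given an estimate $v^t$ of the next payoff $u(x^t,y^t)$. The distance to the target is then controlled by $\sum_t\|u(x^t,y^t)-v^t\|^2$. Applied to the game that encodes regret on a simplex, this gives predictive regret matching$^+$ (PRM$^+$).

There is a circularity in this scheme. A forecaster supplies a guess $m^t$ of the opponent's action, so the natural estimate is $v^t=u(x^t,m^t)$. However, $x^t$ is computed from $v^t$. Farina, Kroer, and Sandholm note this for the regret game, and avoid the fixed point by using $u(x^{t-1},m^t)$. Their bound therefore charges for the player's own movement as well as for forecast errors.

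For the regret game, the charge can be removed. Zhang, Anagnostides, and Sandholm (2025) obtain a bound in terms of $u(x^t,y^t)-u(x^t,m^t)$ by solving one scalar equation per round (their algorithm discards the prediction when its regret vector is zero). Known negative results concern particular algorithms: PRM$^+$ can be unstable (Farina et al. 2023), and with alternating updates it can fail to converge (Nguyen et al. 2026). This leaves open whether some efficient algorithm obtains the natural bound in every finite Blackwell game.

We show that none does, unless PPAD = FP. Throughout, errors are measured at the mixed action played, and the opponent sees that action before moving, as in the protocol of Farina, Kroer, and Sandholm. The lower bound (Theorem 1 and Corollary 1) has several notable features:

- **Blind trust is essentially optimal for a long time.** With errors at most $\epsilon$, a computationally unbounded player reaches distance $\epsilon/2$ in four rounds. An efficient player cannot guarantee even $0.99\epsilon$ at time $\epsilon^{-1.99}$. With no predictions at all, $O(\epsilon^{-2})$ rounds suffice.
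- **The exponent $1/2$ cannot be improved.** If the total squared error is at most $1$, an unbounded player has distance at most $1/T$. An efficient player cannot guarantee $T^{-1/2-\alpha}$ for any $\alpha>0$, even up to a factor polynomial in the size of the game.
- **The games themselves are easy.** They are explicit payoff tables, the target is a single point, and Blackwell's algorithm runs on them in polynomial time. They do not depend on $T$, on $\epsilon$, or on the PPAD instance, which enters through the predictions.

The closest earlier result is that of Hazan and Kakade (2012), who showed that efficient deterministic weak calibration would give an efficient algorithm for Nash equilibrium. Their problem involves exponentially many test functions and is hard without any predictions. In our games, the hardness comes entirely from exploiting predictions. We are not aware of an earlier computational lower bound for predictive approachability.

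Finally, we show that both modeling assumptions matter (Theorem 2). Our lower bound does not apply to the regret game, and it says nothing about the speed of PRM$^+$ in self-play.

## 2 Blackwell Approachability, Predictions, and Fixed Points

Norms are Euclidean unless marked otherwise. A *finite Blackwell game* $\Gamma$ consists of simplices $\mathcal X,\mathcal Y$ over $N_1$ and $N_2$ pure actions, a table of rational payoff vectors $u(i,j)$ of norm at most $1$, and a rational polyhedral cone $C$. The payoff is extended bilinearly, and $|\Gamma|$ denotes the encoding length.

We assume that $C$ is *approachable*. By Blackwell's theorem and the minimax theorem, this is equivalent to each of the following conditions:

- For every $\theta$ in the polar cone $C^\circ$, some $x$ has $\langle\theta,u(x,y)\rangle\le0$ for all $y$.
- For every $y$, some $x$ has $u(x,y)\in C$.

In round $t$, Player 1 receives a prediction $m^t\in\mathcal Y$ and chooses $x^t\in\mathcal X$. Player 2 then sees $x^t$ and chooses $y^t\in\mathcal Y$. We write
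$$
z^t=\sum_{\tau\le t}u(x^\tau,y^\tau),\qquad \mathrm{dist}_T=\mathrm{dist}(z^T/T,\,C),\qquad \mathrm{err}^t=u(x^t,y^t)-u(x^t,m^t).
$$
We call $\mathrm{err}^t$ the *on-path error*. The predictions are *$\epsilon$-accurate* if $\|\mathrm{err}^t\|\le\epsilon$ for all $t$.

An algorithm is *efficient* if it runs in time polynomial in $T$ and in the encoding lengths of $\Gamma$, $\epsilon$, the predictions, and Player 2's actions. In upper bounds for efficient algorithms, we omit the exponentially small terms caused by rounding $x^t$.

There are two efficient baselines. Choosing $x^t$ with $u(x^t,m^t)\in C$ gives $\mathrm{dist}_T\le\epsilon$. Blackwell's algorithm ignores $m^t$ and gives $\mathrm{dist}_T\le T^{-1/2}$. So a player who knows $\epsilon$ and $T$ can efficiently guarantee
$$
\mathrm{dist}_T\le\min\{\epsilon,\ T^{-1/2}\}.\tag{1}
$$

### The Fixed Point

Let $\Pi$ denote Euclidean projection. Given $z=z^{t-1}$ and $m=m^t$, put
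$$
\theta(x)=\Pi_{C^\circ}\big(z+u(x,m)\big).
$$
This is the normal vector selected by Farina, Kroer, and Sandholm's algorithm, with Euclidean predictive follow-the-regularized-leader on $C^\circ$, when $v^t=u(x,m)$. We call $x$ a *$\sigma$-fixed point* if $\langle\theta(x),u(x,y)\rangle\le\sigma$ for all $y$. The next proposition is essentially their analysis applied at such a point (see Appendix A).

**Proposition 1.** *In a finite game with an approachable cone, a $0$-fixed point always exists, and finding a $\sigma$-fixed point for rational $\sigma>0$ reduces to a problem in PPAD. Playing $\sigma$-fixed points guarantees*
$$
T^2\,\mathrm{dist}_T^2\le\sum_{t=1}^T\|\mathrm{err}^t\|^2+2\sigma T .
$$
*In particular, $0$-fixed points and $\epsilon$-accurate predictions give $\mathrm{dist}_T\le\epsilon T^{-1/2}$.*

Hardness of this particular fixed point would not rule out other algorithms. A player could, for example, alternate among several incorrect actions whose effects cancel over time. Our lower bound must exclude every such strategy.

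## 3 From Variational Inequalities to Predictive Approachability

We reduce from the following problem.

**Definition 1.** An instance of *BoxVI* is a rational affine map $F(s)=As+q$ on $[0,1]^n$, with $A_{ii}=0$ and $\sum_j|A_{ij}|+|q_i|\le1$ for all $i$. A *solution* is a point $s\in[0,1]^n$ such that
$$
F_i(s)\,(s_i-s')\le\gamma\qquad\text{for all } i \text{ and all } s'\in[0,1].
$$

Here $\gamma\in(0,1]$ is a rational constant, small enough that BoxVI is PPAD-hard. Such a constant exists by Theorem 1 of Rubinstein (2018): for some constant accuracy, finding an approximate Nash equilibrium of a degree-3 bipartite polymatrix game with two actions per player is PPAD-complete.

Indeed, let $s_i$ be the probability of player $i$'s second action. Let $F_i$ be the payoff advantage of the first action, divided by a suitable absolute constant. Then $\max_{s'}F_i(s)(s_i-s')$ is player $i$'s rescaled gain from deviating. Padding with zeros lets us assume $n\ge200$.

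### The Game

In broad terms, Player 1 declares a direction by writing its coordinates in base $B$. If the declaration is honest, every payoff available to Player 2 is orthogonal to that direction. Player 2 can make the payoff depend on individual digits. In this way, polynomially many actions suffice to address any of exponentially many small cells of directions.

Fix a rational $\alpha\in(0,1)$ and set
$$
K=\lceil 1+1/\alpha\rceil,\qquad \eta=1/\lceil 8n^2/\gamma\rceil,\qquad B=(4/\eta)^K,\qquad D=B^6 .
$$
The game $\Gamma_n$ has payoffs in $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$, and target $C=\{0\}$.

**Charts.** A *chart* consists of a pivot coordinate, a depth $L\in\{2,\dots,n\}$, and a shift $h\in\{0,\dots,B-2\}$. When working in a chart, we relabel coordinates so that the pivot is $0$, and write
$$
\delta_k=5B^{-k},\qquad \delta=\delta_L,\qquad o=-2-\frac{\delta_1h}{B-1}.
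$$
The chart has formal *variables*: digits $a_{ik}\in\{0,\dots,B-1\}$ and bits $b_i\in\{0,1\}$, for $1\le i\le n$ and $1\le k\le L$. They describe the direction $(1,w_1,\dots,w_n)$, where
$$
w_i=o+\sum_{k=1}^L\delta_ka_{ik}+\delta b_i\ \in\ [o,o+5]\subseteq[-3,3].
$$

**Player 1.** For each chart, Player 1 specifies these nonnegative *entries*:

- a mass $\mu$;
- a table $\xi_V(\cdot)$ for each variable $V$, and a table $\xi_{VV'}(\cdot,\cdot)$ for each unordered pair of distinct variables;
- masses $\nu_i^+,\nu_i^-$ for $1\le i\le n$, used for directions outside the chart. Their total is denoted $\nu$.

The entries of a chart are *consistent* if they satisfy the following scalar equations: $\mu+\nu=1$; each $\xi_V$ has total mass $\mu$; and the row and column sums of $\xi_{VV'}$ are $\xi_V$ and $\xi_{V'}$. The *residual* $R$ of an equation is its left side minus its right side.

There are at most $B^2$ charts, each with at most $B^4$ entries. Player 1 has one pure action per entry and one idle action. A mixed action $x$ specifies the vector $\xi$ of all entries as $D$ times the corresponding probabilities. Every vector with entries in $[0,1]$ arises in this way. Consistency is not required.

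**Player 2.** Put $\xi[1]=\mu$. For a function $\phi$ of one variable or of two distinct variables, let $\xi[\phi]$ be its sum against the corresponding table.

The *features* of coordinate $i$ are the constant $1$, the indicators $\mathbb 1[a_{ik}=a]$, and the bits $b_j$ with $j\ne i$. For a feature $f$, define
$$
\xi[fw_i]=o\,\xi[f]+\sum_k\delta_k\,\xi[fa_{ik}]+\delta\,\xi[fb_i].
$$
Each chart contributes three kinds of *moves*, which are affine functions of $\xi$:
$$
\begin{aligned}
U_{i,f}&=\xi[fw_i]\,e_0-\xi[f]\,e_i &&\text{for each } i\ge1 \text{ and each feature } f \text{ of } i,\\
U_{\rm out}&=\textstyle\sum_i\big(\nu_i^+(e_0+\tfrac12e_i)+\nu_i^-(e_0-\tfrac12e_i)\big),\\
U_{R,j}&=R(\xi)\,e_j &&\text{for each residual } R \text{ and } 0\le j\le n.
\end{aligned}
$$
We extend $U_{i,f}$ linearly in $f$. In every move $U$, the coefficient of each entry has norm at most $9$, so
$$
\|U(\xi)-U(\xi')\|\le9\|\xi-\xi'\|_1.\tag{2}
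$$
Also $\|U\|\le 9D$ at every pure action of Player 1.

For each move $U$, Player 2 has two pure actions, with payoffs $\pm U(\xi)/(9D)$. There is also a null action with payoff $0$.

The *weight* of a linear combination of moves is the $\ell_1$ norm of its coefficients. Up to the factor $1/(9D)$, Player 2's mixed actions realize exactly the combinations of weight at most $1$. We add and scale actions in this sense.

**Proposition 2.** *For fixed $\alpha$, the game $\Gamma_n$ can be constructed in time polynomial in $n$, and its target $\{0\}$ is approachable.*

### Hard Predictions at Every State

For a depth $L$, put
$$
\beta=(\eta/4)^{L+1},\qquad Q=D^{10}/\beta=B^{60+(L+1)/K}.
$$
When $K$ and $L$ are large, $Q$ is only a small power of $1/\delta$. The following proposition is the core of the reduction.

**Proposition 3.** *Given a BoxVI instance $F$, a depth $L$, and a rational $z\ne0$, one can compute in polynomial time an action $m\in\mathcal Y$ such that, for every $x\in\mathcal X$:*

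1. $\langle u(x,m),z\rangle\ge-\delta\|z\|$.
2. *If $\|u(x,m)\|\le1/Q$, and $\{u(x,y):y\in\mathcal Y\}$ does not contain the closed ball of radius $\delta/Q$ around $0$, then a solution of $F$ can be computed from $x$ in polynomial time.*

The prediction $m$ places a copy of $F$ in the cell of side $\delta$ that contains the direction of $z$. By the first property, no action makes appreciable progress toward the target. By the second, a player who has not solved $F$ must either accept a large predicted payoff or allow Player 2 to push in any direction. The copy of $F$ follows $z$ from round to round, so these effects cannot be made to cancel. Propositions 2 and 3 are proved in Appendix B.

## 4 Hardness of Predictive Blackwell Approachability

**Theorem 1 (Minimum instead of product).** *For every rational $\alpha\in(0,1)$ there is a constant $\kappa$ with the following property. Let $F$ be a BoxVI instance of dimension $n\ge200$, let $T\le2^n$, and let $\epsilon>0$ be rational. There is a deterministic strategy for choosing the predictions and Player 2's actions in $\Gamma_n$ that runs in polynomial time per round and keeps the predictions $\epsilon$-accurate. Against any play of Player 1, the strategy either stops and outputs a solution of $F$, or forces*
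$$
\mathrm{dist}_T\ \ge\ (1-\alpha)\,\min\{\epsilon,\ n^{-\kappa}\,T^{-1/2-\alpha}\}.
$$
*Its predictions and actions have encoding length polynomial in $n$ and the encoding length of $\epsilon$.*

This matches the baseline (1) up to the factor $1-\alpha$ in the first branch, and up to an additional $n^{\kappa}T^{\alpha}$ in the second.

At a high level, the proof scales the prediction of Proposition 3 so that Player 1 gains much less than $\epsilon$ per round. A large predicted payoff then increases $\|z\|$ by about $\epsilon$, even though the prediction is correct. If the predicted payoff is small, Player 2 spends its error budget on a push of length about $\epsilon$ along $z$. The details are in Appendix C.

**Corollary 1.** *Fix a rational $\alpha\in(0,1)$ and $k\ge0$. Unless PPAD = FP, no efficient deterministic algorithm has either of the following guarantees on all finite games with approachable target $\{0\}$.*

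- *(a) For all sufficiently small $\epsilon$ and $T=\lfloor\epsilon^{-2+\alpha}\rfloor$, $\epsilon$-accurate predictions imply $\mathrm{dist}_T\le(1-\alpha)\epsilon$.*
- *(b) If $\sum_{t\le T}\|\mathrm{err}^t\|^2\le1$, then $\mathrm{dist}_T\le|\Gamma|^k\,T^{-1/2-\alpha}$.*

*Moreover, computing $\sigma$-fixed points is PPAD-hard under Turing reductions, already for inverse-polynomial $\sigma$.*

Theorem 1 holds for every realized play. So randomization does not help as long as Player 2 sees $x^t$. An efficient algorithm achieving (a) or (b) with probability $1/2$ would solve PPAD in randomized polynomial time.

## 5 What Efficient Algorithms Can Achieve

We now show that three natural strengthenings of the lower bound fail. The proofs are in Appendix D.

**Theorem 2 (Limits of the hardness).** *In finite games with an approachable polyhedral cone, efficient algorithms can achieve each of the following.*

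1. *For every fixed integer $k\ge1$, $\epsilon$-accurate predictions imply $\mathrm{dist}_T\le(\epsilon+2/k)\,T^{-1/2}$. The running time contains a factor $N_1^{k^4}$.*
2. *With errors measured on pure actions,*
$$
T^2\,\mathrm{dist}_T^2\le1+\sum_{t=1}^T\sum_{i=1}^{N_1}x_i^t\,\|u(i,y^t)-u(i,m^t)\|^2 .
$$
3. *If Player 1 may draw $x^t$ at random, and $y^t$ is chosen without seeing that draw, then*
$$
\mathbb E\big[T^2\,\mathrm{dist}_T^2\big]\le1+\mathbb E\sum_{t=1}^T\|\mathrm{err}^t\|^2 .
$$

By the first part, the factor $n^{-\kappa}T^{-\alpha}$ in Theorem 1 cannot be replaced by a constant, unless PPAD = FP. By the second, the hardness relies on errors that cancel within a mixed action. By the third, it relies on the order of play.

## 6 Conclusions and Future Research

We determined, up to lower-order factors and assuming PPAD ≠ FP, the worst-case rate at which an efficient player can approach a cone with $\epsilon$-accurate predictions. With on-path errors and an opponent who sees the action, a fixed-point oracle gives $\epsilon T^{-1/2}$. An efficient algorithm gets essentially the better of trusting the predictions and ignoring them.

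Two questions remain open. Our predictions are adversarial: does the hardness persist for the common choice $m^t=y^{t-1}$? And which classes of Blackwell games, besides the regret game, admit efficiently computable fixed points?

## Additional Bibliographic Remarks

1. The passage from polymatrix games to affine variational inequalities on the cube appears in Bernasconi et al. (2024). Anagnostides et al. (2026) prove PPAD-hardness for a different self-referential prediction problem, performative stability.
2. Player 1's tables are pairwise marginals in the style of Sherali and Adams (1990). Shifted grids are a standard device (Hochbaum and Maass 1985). Lemma 2 uses the rounding procedure of Altschuler, Weed, and Rigollet (2017).
3. Part 1 of Theorem 2 follows Barman's (2015) sparsification method. Part 3 adapts the idea, developed for calibration by Foster and Hart (2021), that randomization replaces a fixed point by a minimax problem. It is also close to expected variational inequalities (Zhang et al. 2025) and response-based approachability (Bernstein and Shimkin 2015).

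## Appendix A: Analysis of the Fixed Point

Let $\Phi(z)=\mathrm{dist}(z,C)^2$. This function is convex, and its gradient $2\Pi_{C^\circ}$ is $2$-Lipschitz.

**Lemma 1.** *For all $z,m,x,y$,*
$$
\Phi(z+u(x,y))\le\Phi(z)+2\langle\theta(x),u(x,y)\rangle+\|u(x,y)-u(x,m)\|^2 .
$$

*Proof.* Put $v=u(x,m)$ and $v'=u(x,y)-v$. Smoothness gives $\Phi(z+v+v')\le\Phi(z+v)+2\langle\theta(x),v'\rangle+\|v'\|^2$. Convexity gives $\Phi(z+v)\le\Phi(z)+2\langle\theta(x),v\rangle$. Add the two inequalities. ∎

*Proof of Proposition 1.* The distance bound follows by summing Lemma 1, since $\Phi(z^T)=T^2\mathrm{dist}_T^2$.

Let $M(x)$ be the matrix with entries $\langle\theta(x),u(i,j)\rangle$. Since $\theta(x)\in C^\circ$, the zero-sum game $M(x)$, with the row player minimizing, has value at most $0$. Consider the continuous map
$$
(x,y)\mapsto\big(\Pi_{\mathcal X}(x-M(x)y),\ \Pi_{\mathcal Y}(y+M(x)^\top x)\big).
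$$
Suppose it moves $(x,y)$ by at most $\sigma'$. The optimality conditions for the projections show that $(x,y)$ has duality gap at most $2\sigma'(\sqrt2+\|M(x)\|_{\rm op})$ in $M(x)$. Hence $\max_{y'}\langle\theta(x),u(x,y')\rangle$ is at most this quantity.

Brouwer's theorem now gives a $0$-fixed point. The map is computable in polynomial time by convex quadratic programming. Its Lipschitz constant and $\|M(x)\|_{\rm op}$ are polynomial in $|\Gamma|$ and $\|z\|$. For such a map on a polytope, finding a point that moves by at most a given rational $\sigma'>0$ is in PPAD (Etessami and Yannakakis 2010). ∎

## Appendix B: Analysis of the Game $\Gamma_n$

*Proof of Proposition 2.* The game has $\mathrm{poly}(B)$ actions and payoffs of polynomial bit length, and $B=\mathrm{poly}(n)$.

Given $\theta\ne0$, we choose consistent entries in $[0,1]$ for each chart so that every move is orthogonal to $\theta$. This forces every halfspace with normal $\theta$ that contains $0$. Consistency makes the moves $U_{R,j}$ vanish.

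Suppose first that $|\theta_i|\le2|\theta_0|$ for all $i$. Then $\theta_0\neq0$, and we can write $\theta_i/\theta_0=o+\sum_k\delta_ka_{ik}+\delta s_i$ with $s_i\in[0,1]$. Set $\mu=1$. Take the tables of the distribution in which the digits have these fixed values and the bits are independent with means $s_i$. Each feature of $i$ is independent of $w_i$, so $\xi[fw_i]=\xi[f]\,\theta_i/\theta_0$. Hence $\langle\theta,U_{i,f}\rangle=0$, and $U_{\rm out}=0$.

Otherwise, some $i$ has $|\theta_i|>2|\theta_0|$. Set $\nu_i^\pm=\frac12\mp\theta_0/\theta_i$, and set all other entries of the chart to zero. The only nonzero move is $U_{\rm out}=e_0-(\theta_0/\theta_i)e_i$, which is orthogonal to $\theta$. ∎

The proof of Proposition 3 uses two lemmas. The first repairs nearly consistent entries.

**Lemma 2.** *If the entries $\xi\ge0$ of a chart have all residuals at most $r$ in absolute value, one can compute consistent entries $\xi'\ge0$ with $\|\xi-\xi'\|_1\le D^2r$.*

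*Proof.* Rescale $(\mu,(\nu_i^\pm)_i)$ to total mass $1$, and then rescale each $\xi_V$ to the new mass $\mu'$. A zero vector is replaced by any nonnegative vector of the required mass. The first step changes its vector by at most $r$ in $\ell_1$, and the second changes each table by at most $2r$.

The row sums of a pair table are now within $(B+2)r$ of their targets in $\ell_1$, and so are its column sums. Scale down the rows that exceed their targets, and then the columns that do. This removes mass at most $2(B+2)r$.

The row and column deficits are nonnegative and have a common total, which is at most $3(B+2)r$. If that total is positive, add the outer product of the deficits divided by it. The table now has the required marginals.

Each of the at most $D$ vectors and tables has changed by at most $5(B+2)r\le Dr$. ∎

### Choosing the chart

Fix $F$, $L$, and $z$. Take as pivot a coordinate where $z$ has the largest absolute value, and put
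$$
\zeta=z/z_0=(1,c_1,\dots,c_n).
$$
Then $|c_i|\le1$ and $\|\zeta\|\le n$.

Let $\varphi_{ik}$ be the fractional part of
$$
\frac{c_i-o}{\delta_k}=\frac{c_i+2}{\delta_k}+\frac{B^{k-1}h}{B-1}.
$$
Since $B^{k-1}\equiv1\pmod{B-1}$, the $B-1$ shifts give equally spaced values modulo $1$. At most $4\eta(B-1)+1$ of them have $\varphi_{ik}\notin[2\eta,1-2\eta]$. Over all pairs $(i,k)$, this excludes at most $(B-1)/2+n^2<B-1$ shifts. Fix a shift that is not excluded. From now on we work only in this chart.

Write $c_i=o+\sum_k\delta_kc_{ik}+\delta\varphi_{iL}$ with digits $c_{ik}\in\{0,\dots,B-1\}$. Define
$$
c_i(s)=o+\sum_k\delta_kc_{ik}+\delta s,\qquad
g_i=\sum_{k=1}^L(\eta/4)^k\,\mathrm{sgn}(a_{ik}-c_{ik}),\qquad
\ell_i=g_i+\beta F_i(b).
$$
Because $A_{ii}=0$, both $g_i$ and $\ell_i$ are linear combinations of features of $i$. The coefficients of $g_i$ have $\ell_1$ norm at most $B/2$, and $|g_i|\le1/2$.

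### The digit inequality

For consistent entries with $\mu>0$, let $\tilde{\mathbb E}[\phi]=\xi[\phi]/\mu$, extended linearly to sums of functions of at most two variables. This is well defined. Indeed, the normalized tables $\hat\xi=\xi/\mu$ are the marginals of the signed measure
$$
\prod_V\hat\xi_V+\sum_{\{V,V'\}}\big(\hat\xi_{VV'}-\hat\xi_V\hat\xi_{V'}\big)\prod_{V''\ne V,V'}\hat\xi_{V''}.
$$
The functional $\tilde{\mathbb E}$ is nonnegative on nonnegative functions of at most two variables. We use no other positivity.

We write $\bar\phi=\tilde{\mathbb E}[\phi]$, and put
$$
M_{ik}=\delta_k\,\tilde{\mathbb E}|a_{ik}-c_{ik}|,\qquad M_i=\sum_kM_{ik}.
$$

**Lemma 3.** *For consistent entries with $\mu>0$, all $i$, and all $s\in[\eta,1-\eta]$,*
$$
\tilde{\mathbb E}\big[g_i\,(w_i-c_i(s))\big]\ge2\beta M_i,\tag{3}
$$
$$
\tilde{\mathbb E}\big[\ell_i\,(w_i-c_i)\big]\ge-\beta\delta .\tag{4}
$$

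*Proof.* Put $\Delta_k=a_{ik}-c_{ik}$. For each $k$,
$$
w_i-c_i(s)=\sum_{j<k}\delta_j\Delta_j+\delta_k(\Delta_k+\chi-\chi'),
$$
where
$$
\chi=\frac{\sum_{j>k}\delta_ja_{ij}+\delta b_i}{\delta_k},\qquad \chi'=\frac{\sum_{j>k}\delta_jc_{ij}+\delta s}{\delta_k}.
$$
The constant $\chi'$ lies in $[\eta,1-\eta]$. For $k=L$ it equals $s$, and for $k<L$ it is within $1/B\le\eta$ of $\varphi_{ik}$.

The function $\chi$ is a sum of nonnegative one-variable functions whose maxima add up to $1$. So $0\le\tilde{\mathbb E}[\mathbb 1_S\,\chi]\le\tilde{\mathbb E}[\mathbb 1_S]$ for every event $S$ determined by $a_{ik}$. Applying this to $\{\Delta_k>0\}$ and $\{\Delta_k<0\}$ gives
$$
\tilde{\mathbb E}[\mathrm{sgn}(\Delta_k)(\chi-\chi')]\ge-(1-\eta)\,\tilde{\mathbb E}\big[\mathbb 1[\Delta_k\ne0]\big]\ge-(1-\eta)\,\tilde{\mathbb E}|\Delta_k| .
$$
For $j<k$ we use $\mathrm{sgn}(\Delta_k)\Delta_j\ge-|\Delta_j|$, which involves two variables. Together, these give
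$$
\tilde{\mathbb E}\big[\mathrm{sgn}(\Delta_k)(w_i-c_i(s))\big]\ge\eta M_{ik}-\sum_{j<k}M_{ij}.
$$
Multiply by $(\eta/4)^k$ and sum over $k$. The coefficient of $M_{ij}$ is
$$
\eta(\eta/4)^j-\sum_{k>j}(\eta/4)^k\ \ge\ \tfrac\eta2(\eta/4)^j\ \ge\ 2\beta .
$$
This proves (3).

For $f=1$ or $f=b_j$, expanding $w_i-c_i$ term by term gives $|\tilde{\mathbb E}[f(w_i-c_i)]|\le M_i+\delta$. By the normalization of $F$, the same bound holds for $f=F_i(b)$. Combining this with (3) at $s=\varphi_{iL}$ proves (4). ∎

### Proof of Proposition 3

**The prediction and Property 1.** Let
$$
P=U_{\rm out}+\sum_iU_{i,\ell_i},
$$
a combination of weight at most $1+nB\le D$.

For consistent entries, $\langle U_{\rm out},\zeta\rangle\ge\nu/2$ and $\langle U_{i,\ell_i},\zeta\rangle=\mu\,\tilde{\mathbb E}[\ell_i(w_i-c_i)]$. If $\mu=0$, all tables vanish and the latter term is $0$. By (4),
$$
\langle P,\zeta\rangle\ge\nu/2-n\beta\delta\qquad\text{for consistent entries.}\tag{5}
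$$
For arbitrary $x\in\mathcal X$, Lemma 2, (2), and $9n\le D$ therefore give
$$
\langle P(\xi),\zeta\rangle+D^4\max_R|R(\xi)|\ge-n\beta\delta .
$$
The left side is the maximum of $\langle P(\xi),\zeta\rangle+\sum_R\psi_RR(\xi)$ over $\|\psi\|_1\le D^4$. By the minimax theorem, a single $\psi$ makes this expression at least $-n\beta\delta$ for every $x$. Such a $\psi$ can be found by a linear program with one constraint per pure action of Player 1.

Let $\hat P=P+\sum_R\psi_RU_{R,0}$, which has weight at most $2D^4$. Since $\zeta_0=1$, we have $\langle\hat P(\xi),\zeta\rangle\ge-n\beta\delta$ for every $x$. Define $m$ by
$$
u(x,m)=\frac{\mathrm{sgn}(z_0)}{18D^5}\,\hat P(\xi).
$$
Then $\langle u(x,m),z\rangle=|z_0|\langle\hat P,\zeta\rangle/(18D^5)\ge-\delta\|z\|$.

**Property 2.** Suppose that $x$ satisfies its two hypotheses.

*Step 1: passing to consistent entries.* The set $\{u(x,y):y\in\mathcal Y\}$ is compact, convex, and symmetric, and it misses a point of norm at most $\delta/Q$. By separation, there is a unit vector $\theta$ with
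$$
|\langle\theta,U(\xi)\rangle|\le9D\delta/Q\qquad\text{for every move } U.
$$
Some $j$ has $|\theta_j|\ge1/n$. The moves $U_{R,j}$ then show that every residual is at most $D^2\delta/Q$ in absolute value. Lemma 2 gives consistent entries $\xi'$ with $\|\xi-\xi'\|_1\le D^4\delta/Q$.

Put $\tau=D^9/Q=\beta/D$. We have $\|\hat P(\xi)\|\le18D^5/Q$ and $\hat P(\xi')=P(\xi')$. So (2) gives
$$
\|P(\xi')\|\le\tau,\qquad|\langle\theta,U(\xi')\rangle|\le\tau\delta\quad\text{for every move } U \text{ of the chart}.\tag{6}
$$
All quantities below refer to $\xi'$.

*Step 2: $\bar\ell_i$ is small.* We have $\delta\le1/B$ and $\tau\le\beta/B$. By (5) and (6),
$$
\nu\le2n(\tau+\beta\delta)\le4n\beta/B .
$$
In particular $\mu\ge1/2$. Coordinate $i$ of $P$ equals $\frac12(\nu_i^+-\nu_i^-)-\mu\bar\ell_i$, so
$$
|\bar\ell_i|\le2\tau+\nu\le6n\beta/B\le\beta\gamma/4.\tag{7}
$$
Since $\bar\ell_i=\bar g_i+\beta F_i(\bar b)$, it follows that $|\bar g_i|\le2\beta$.

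*Step 3: $g_i$ and $w_i$ are nearly uncorrelated.* Apply (6) to $U_{j,1}=\mu(\bar w_je_0-e_j)$. This gives $|\theta_j|\le3|\theta_0|+2\tau\delta$ for all $j\ge1$. Hence $1\le\|\theta\|_1\le4n|\theta_0|+\frac12$, and so $|\theta_0|\ge1/(8n)$.

Next, the combination
$$
U_{i,\,g_i-\bar g_i}=\mu\big(\tilde{\mathbb E}[g_iw_i]-\bar g_i\bar w_i\big)e_0
$$
has weight at most $B$. By (6),
$$
\big|\tilde{\mathbb E}[g_iw_i]-\bar g_i\bar w_i\big|\le16nB\tau\delta\le\beta\gamma\delta/4.\tag{8}
$$

*Step 4: $\bar b$ is a solution.* Let $s\in[\eta,1-\eta]$. By (3) and (8),
$$
\bar g_i\,(\bar w_i-c_i(s))\ge2\beta M_i-\beta\gamma\delta/4 .
$$
The number $\bar w_i-c_i(s)$ differs from $\delta(\bar b_i-s)$ by at most $M_i$, and $|\bar g_i|\le2\beta$. Therefore $\bar g_i(\bar b_i-s)\ge-\beta\gamma/4$. Using (7),
$$
F_i(\bar b)(\bar b_i-s)=\frac{(\bar\ell_i-\bar g_i)(\bar b_i-s)}{\beta}\le\frac\gamma2 .
$$
Every point of $[0,1]$ is within $\eta\le\gamma/2$ of $[\eta,1-\eta]$, and $|F_i|\le1$. So $\bar b\in[0,1]^n$ solves $F$. Computing $\bar b$ from $x$ requires only the procedure of Lemma 2. ∎

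## Appendix C: Proof of the Lower Bound

*Proof of Theorem 1.*

**Parameters.** Put $\rho=\alpha/8$. Let $L$ be the least integer with
$$
L(1-1/K)\ge62+\tfrac12\log_BT .
$$
Since $K\ge2$, $B\ge2^8$, and $T\le2^n$, we have $62\le L\le125+n/8\le n$. So $L$ is a valid depth.

Using $B\ge(4/\eta)K\ge70/\alpha$, we obtain
$$
\delta Q\le5B^{61-L(1-1/K)}\le\frac5{B\sqrt T}\le\frac{\rho}{\sqrt{3T}}.\tag{9}
$$
By minimality, $L(1+1/K)\le188+\big(\frac12+\frac1{K-1}\big)\log_BT$. Hence
$$
\frac\delta{2Q}\ge B^{-61-L(1+1/K)}\ge B^{-250}\,T^{-1/2-\alpha}\ge n^{-\kappa}\,T^{-1/2-\alpha}\tag{10}
$$
for a constant $\kappa$ that depends only on $\alpha$. Set
$$
\epsilon_1=(1-2\rho)\min\Big\{\epsilon,\frac\delta{2Q}\Big\},\qquad\lambda=\frac{\rho\epsilon_1}\delta\le\frac12 .
$$

**The strategy.** In round $t$, put $z=z^{t-1}$ and $\hat z=z/\|z\|$, and let $m$ be given by Proposition 3 for $z$. If $z=0$, take $\hat z=e_0$ and apply the proposition to $e_0$.

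Announce the prediction $\lambda m$. After seeing $x^t$, put $v=u(x^t,\lambda m)$. Property 1 gives
$$
\langle v,\hat z\rangle\ge-\rho\epsilon_1.\tag{11}
$$
There are two cases.

- **Case A: $\|v\|>\lambda/Q$.** Play $\lambda m$.
- **Case B: $\|v\|\le\lambda/Q$.** Choose a rational vector $\pi$ in the direction $\hat z$ with $(1-\rho)\epsilon_1\le\|\pi\|\le\epsilon_1$. Use linear programming to look for $y'\in\mathcal Y$ with $u(x^t,y')=2\pi$. If there is one, play $\lambda m+\frac12y'$, whose payoff is $v+\pi$. If there is none, Property 2 applies because $\|2\pi\|\le\delta/Q$. In that event, output a solution of $F$ and stop.

To control encoding lengths, round the announced and played actions to distributions with denominator $\lceil2N_2/(\rho\epsilon_1)\rceil$. This changes each payoff by at most $\rho\epsilon_1$. Therefore $\|\mathrm{err}^t\|\le(1+2\rho)\epsilon_1\le\epsilon$.

**Growth of the distance.** We prove by induction that $\|z^t\|\ge(1-3\rho)\epsilon_1t$ for all $t\le T$, as long as the strategy has not stopped.

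In Case B, (11) gives
$$
\|z^t\|\ge\langle z^t,\hat z\rangle\ge\|z\|-\rho\epsilon_1+(1-\rho)\epsilon_1-\rho\epsilon_1=\|z\|+(1-3\rho)\epsilon_1 .
$$

In Case A with $\|z\|>\epsilon_1T$, (11) gives $\|z^t\|\ge\epsilon_1T-2\rho\epsilon_1\ge(1-3\rho)\epsilon_1t$.

In Case A with $\|z\|\le\epsilon_1T$, (9) gives $\|v\|^2\ge3\epsilon_1^2T\ge2\epsilon_1\|z\|+\epsilon_1^2$. Hence
$$
\|z+v\|^2\ge\|z\|^2-2\rho\epsilon_1\|z\|+2\epsilon_1\|z\|+\epsilon_1^2\ge\big(\|z\|+(1-\rho)\epsilon_1\big)^2 .
$$
After rounding, $\|z^t\|\ge\|z\|+(1-2\rho)\epsilon_1$. This completes the induction.

So $\mathrm{dist}_T\ge(1-3\rho)(1-2\rho)\min\{\epsilon,\delta/(2Q)\}$. The theorem follows from (10) and $5\rho\le\alpha$. ∎

*Proof of Corollary 1.* Given $F$, simulate the algorithm against the strategy of Theorem 1. We choose $T$ and $1/\epsilon$ polynomial in $n$. The algorithm's inputs then have polynomial length, so the simulation takes polynomial time. If the assumed guarantee contradicts the lower bound, the simulation must output a solution of $F$.

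For (a), apply the theorem with $\alpha/4$ and $\epsilon=n^{-j}$. For a large enough constant $j$,
$$
n^{-\kappa}T^{-1/2-\alpha/4}\ge n^{-\kappa}\epsilon^{1-\alpha^2/4}\ge\epsilon .
$$
The lower bound is then $(1-\alpha/4)\epsilon$, which exceeds $(1-\alpha)\epsilon$.

For (b), apply the theorem with $\alpha/2$, $T=n^{2j}$, and $\epsilon=n^{-j}$. The total squared error is at most $1$. The lower bound is at least $\frac12n^{-\kappa}T^{-1/2-\alpha/2}$. Since $\Gamma_n$ does not depend on $j$, this exceeds $|\Gamma_n|^kT^{-1/2-\alpha}$ for large $j$.

Finally, by Proposition 1, playing $(1/T)$-fixed points gives $\mathrm{dist}_T\le\sqrt3/T$ whenever the total squared error is at most $1$. This is a guarantee of type (b). So the same simulation solves $F$ with polynomially many calls to a fixed-point oracle. ∎

## Appendix D: Proof of Theorem 2

Fix a round, with state $z$ and prediction $m$, and let $x^*$ be a $0$-fixed point.

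**Part 1.** Put $r=k^{-2}$. Draw $k^4$ pure actions independently from $x^*$, and let $x'$ be their empirical distribution. Then $\mathbb E\|u(x',m)-u(x^*,m)\|^2\le r^2$. So some outcome satisfies $\|u(x',m)-u(x^*,m)\|\le r$, and hence $\|\theta(x')-\theta(x^*)\|\le r$.

Enumerate all empirical distributions $x'$ of $k^4$ pure actions. For each one, solve the convex quadratic program
$$
\min_{x\in\mathcal X}\|u(x,m)-u(x',m)\|^2\quad\text{subject to}\quad\langle\theta(x'),u(x,j)\rangle\le r\ \text{ for all } j .
$$
For the outcome above, $x^*$ is feasible and has objective value at most $r^2$. Any feasible $x$ with objective value at most $r^2$ has $\|\theta(x)-\theta(x')\|\le r$, and so is a $2r$-fixed point. Proposition 1 gives $\mathrm{dist}_T^2\le(\epsilon^2+4/k^2)/T$.

**Part 2.** Define
$$
\Psi(x,y)=\Phi(z+u(x,y))-\sum_ix_i\|u(i,y)-u(i,m)\|^2 .
$$
This function is convex in $x$.

It is also concave in $y$. Since $\Phi(\cdot)=\|\cdot\|^2-\mathrm{dist}(\cdot,C^\circ)^2$, the function $\Phi(z+u(x,y))-\|u(x,y)-u(x,m)\|^2$ is concave in $y$. We obtain $\Psi$ from it by subtracting the variance of $u(i,y)-u(i,m)$ under $i\sim x$, which is convex in $y$.

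The same decomposition and Lemma 1 give $\max_y\Psi(x^*,y)\le\Phi(z)$. The gradients of $\Psi$ are bounded by a polynomial in $|\Gamma|$ and $T$. So projected gradient descent-ascent with averaging finds, in polynomial time, an $x$ with $\max_y\Psi(x,y)\le\Phi(z)+1/T$. Play this action and sum over the rounds.

**Part 3.** Run the multiplicative-weights algorithm on $\mathcal Y$ for $J$ steps. At step $j$, answer its iterate $y_j$ with an action $x_j$ satisfying $u(x_j,y_j)\in C$. Then give it the linear reward
$$
y\mapsto\langle\theta(x_j),u(x_j,y)\rangle .
$$
This reward is at most $T$ in absolute value. It is nonpositive at $y_j$, because $\theta(x_j)\in C^\circ$. For some $J=O(T^4\log(2N_2))$, the regret bound for multiplicative weights therefore gives
$$
\frac1J\sum_{j=1}^J\langle\theta(x_j),u(x_j,y)\rangle\le\frac1{2T}\qquad\text{for all } y\in\mathcal Y.
$$
Play $x_j$ for a uniformly random $j$. Given the history and the prediction, $y^t$ is independent of this draw. Lemma 1 then yields
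$$
\mathbb E\,\Phi(z^t)\le\mathbb E\,\Phi(z^{t-1})+\frac1T+\mathbb E\|\mathrm{err}^t\|^2 .
$$
Summing over $t$ completes the proof. ∎
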